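# Nearly Instance-Optimal Anytime Explore-m by Two-Sided Halving

Claude

*Autonomous unpublished manuscript*

## Abstract

In anytime Explore-m, a bandit algorithm recommends m arms after every pull, and each should be within ε of the m-th best mean. The guarantee of AT-LUCB (Jun & Nowak, 2016) scales with a sum of inverse squared gaps, which can exceed the true difficulty by a factor nearly linear in the number n of arms. We give an explicit max-min-max formula for that difficulty. An algorithm that knows only n and m attains it within a factor $O(\ln^2 n)$, simultaneously for all tolerances ε and failure rates δ. Conversely, on every Bernoulli instance with means in [1/4, 3/4] and for polynomially small δ, no algorithm beats the formula by more than a factor $O(\ln^3 n)$. This holds even if it knows the budget, ε, δ, and the means up to a permutation. On all instances our guarantee is at least as good as that of AT-LUCB, up to a constant, and our error bound decays exponentially in t rather than in $\sqrt t$.

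## 1. Introduction

There are $n$ arms with i.i.d. rewards in $[0,1]$ and means $\mu_1\ge\dots\ge\mu_n$, presented in an unknown order. Fix $1\le m<n$. At time $t$, an anytime algorithm pulls one arm and recommends a set $J(t)$ of $m$ arms. For $\epsilon\ge0$, the *good* arms are
$$J^\star_\epsilon:=\{a:\mu_a\ge\mu_m-\epsilon\}=[1..g],$$
where $[a..b]:=\{a,\dots,b\}$. The others are *bad*, and we assume $g<n$. The *sample complexity* is the time from which $\mathbb P(J(t)\not\subseteq J^\star_\epsilon)\le\delta$ holds.

Let $\Delta_a:=\mu_a-\mu_{m+1}$ for $a\le m$ and $\Delta_a:=\mu_m-\mu_a$ for $a>m$. Put $\gamma_a:=\max\{\Delta_a,\epsilon/2\}$, and let $\Delta_{(r)}$ and $\gamma_{(r)}$ be the $r$-th smallest values. Define
$$H:=\sum_a\gamma_a^{-2},\quad H_2:=\max_r r\gamma_{(r)}^{-2},\quad \kappa:=\frac{\ln(H/\delta)}{\ln H},\quad \ell:=\ln(2n),\quad L:=\ln\frac{2n}{\delta}.$$
Bounds involving $H$ or $H_2$ are read as infinite if some $\gamma_a$ is zero.

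Jun & Nowak (2016) posed this problem. They proved that AT-LUCB, an anytime version of LUCB (Kalyanakrishnan et al., 2012), has sample complexity $O(H\ln(H/\delta)\,\kappa)$ when given $\epsilon$. However, $H$ charges for every arm, whereas an anytime algorithm certifies nothing and may ignore most good arms. We show that the appropriate hardness is
$$\Psi:=\max_{j\in[1..m]}\ \min_{k\in[j..g]}\ \max_{i\in[g+1..n]}\ \frac{xL+\frac Nd\,(x+L)}{(\mu_k-\mu_i)^2},\qquad\begin{aligned}x&:=m-j+1,\\ d&:=k-j+1,\\ N&:=i-j+1.\end{aligned}\tag{1}$$
To read (1), grant the algorithm the best $j-1$ arms, so that $x$ slots remain. It aims for $d$ target arms hidden among $N$. The second term in the numerator pays for finding targets, and the first pays for checking the $x$ selections.

| Algorithm | Tolerance | Sample complexity, up to constants |
|---|---|---|
| Doubling SAR (Bubeck et al., 2013; Jun & Nowak, 2016) | $\epsilon=0$ | $H_2L\,\ell$ |
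| AT-LUCB | one given $\epsilon$ | $H\ln(H/\delta)\,\kappa$ |
| AT-HAR (Theorem 1) | all $\epsilon$ at once | $\min\{\Psi\ell^2,\ H_2L\,\ell,\ H\ln(H/\delta)\ln^2(e\kappa)\}$ |
| Lower bound for each instance (Theorem 2) | any given $\epsilon$ | $\Psi/\ell^3$ |

*Table 1. Guarantees for general m.*

The closest work concerns $m=1$. Katz-Samuels & Jamieson (2020) showed that returning a good arm can be much cheaper than certifying one, and they also studied finding several arms above a known threshold. Zhao et al. (2023) proved bounds for all $\epsilon$ at once for Sequential Halving (Karnin et al., 2013) and its anytime variants. Their hardness is $|J^\star_{\epsilon/2}|^{-1}\max_{i>g}i(\mu_1-\mu_i)^{-2}$. Choosing $k=|J^\star_{\epsilon/2}|$ in (1) shows that $\Psi$ is at most $12L$ times this quantity, so we recover their rate up to logarithms. Jourdan et al. (2023) and Komiyama et al. (2025) give other anytime guarantees for a single arm. For $m=1$ and $\epsilon=0$, we do not claim to improve the known logarithmic factors.

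For several arms, Roy Chaudhuri & Kalyanakrishnan (2019) and Ren et al. (2019) study selection from a top quantile. Their algorithms receive the quantile, $\epsilon$ and $\delta$, and their lower bounds are worst-case. Balagopalan et al. (2026) convert fixed-confidence algorithms into anytime ones with logarithmic overhead, but such a conversion inherits the cost of certification. To our knowledge, no earlier work characterizes the instance-wise complexity of anytime or fixed-budget Explore-m for general $m$ and $\epsilon$, even up to logarithms.

## 2. AT-HAR Algorithm

AT-HAR (AnyTime Halving with Accepts and Rejects) combines the halving of Karnin et al. (2013) with the two-sided decisions of SAR, and it restarts with doubling budgets. Pilot runs at geometrically spaced confidence levels, a device also used by Balagopalan et al. (2026), decide which stages get extra samples. The pilots never accept or reject an arm, so a failed pilot cannot spoil the basic guarantee.

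As in Agrawal & Goyal (2012), we replace each reward $X$ by a Bernoulli($X$) draw. All arms are then Bernoulli, with unchanged means.

Let $S$ be the least power of two with $S\ge\max\{m,n-m\}$. We add dummy arms $[m-S+1..0]$ with mean and score $+\infty$, and $[n+1..m+S]$ with mean and score $-\infty$. Dummies are never pulled.

**Key quantities**

- Stages are indexed by $s=S,S/2,\dots,1$, in that order.
- The number of stages is $R:=1+\log_2S\le\min\{n,3\ell\}$.
- Stage $s$ starts with $2s$ active, $S-s$ accepted and $S-s$ rejected arms.
- We write $h_s:=\lceil s/2\rceil$ and $r_s:=\lfloor s/2\rfloor+1\le n$.

**Algorithm 1 (AT-HAR).** Start with any recommendation. For $T=1,2,4,\dots$, run the following epoch on fresh samples.

1. For each integer $p\ge1$ with $T/p^2\ge n$, run Pilot$(2^p\ln(2T),\,T/p^2)$. Sort the arms' total pull counts in these pilots as $\omega_{(1)}\ge\dots\ge\omega_{(n)}$.
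2. Set $B:=T/R$ and $v_s:=\max\{B/s,\ \max_{s'\ge s}\sqrt{s'/s}\;\omega_{(r_{s'})}\}$, where $s'$ ranges over stages.
3. Make all $2S$ arms active. At each stage $s$, pull every real active arm $u_s:=\lfloor2v_s\rfloor$ times, which may be zero. Its score is the number of ones in these pulls plus an independent Uniform$(0,1)$ variable. Reject the $h_s$ lowest-scoring active arms and accept the $h_s$ highest-scoring ones.
4. Pad the epoch to $120T$ pulls. Recommend the accepted real arms until the next epoch ends.

**Pilot$(\lambda,T')$.** All real arms start live. For $v=1,2,4,\dots$:

1. Stop if no arm is live or if this round would take the pilot beyond $T'$ pulls.
2. Re-estimate each live arm from $v$ fresh pulls. Retired arms keep their last estimates.
3. Let $\widehat\theta$ be the $m$-th largest of the $n$ estimates. Retire each live arm whose estimate is more than $4\sqrt{\lambda/v}$ from $\widehat\theta$.

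By induction, at most $s$ dummies of each sign are active at stage $s$. Hence all $+\infty$ dummies are accepted, all $-\infty$ dummies are rejected, and exactly $m$ real arms are recommended.

**Main results.** The following guarantee covers every $\epsilon$ and $\delta$, although the algorithm uses neither.

**Theorem 1.** *There is a universal constant $C$ such that, for every instance, $\epsilon\ge0$ and $\delta\in(0,1)$, AT-HAR satisfies $\mathbb P(J(t)\not\subseteq J^\star_\epsilon)\le\delta$ whenever*
$$t\ge C\min\big\{\Psi\ell^2,\ \ H_2L\,\ell,\ \ H\ln(H/\delta)\ln^2(e\kappa)\big\}.\tag{2}$$

The first term is the main contribution. The third replaces the factor $\kappa$ of AT-LUCB by $\ln^2(e\kappa)$. The second gives the error bound $2n\exp(-t/(CH_2\ell))$ for all $t$.

The proof, in Section 4, must handle early stages that have too few samples to recognize any good arm. We show that these stages treat the best arms at least as well as random subsampling would. Later stages either lose few of those arms or already have an active set consisting mostly of clearly good arms.

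**Theorem 2.** *There is a universal constant $C'$ with the following property. Take any Bernoulli instance with means in $[1/4,3/4]$, any $\epsilon\ge0$ with $g<n$, and any $\delta\le(2n)^{-8}$. Present the arms in uniformly random order. Every algorithm that outputs $m$ arms after at most $\Psi/(C'\ell^3)$ pulls includes a bad arm with probability greater than $\delta$.*

The algorithm in Theorem 2 may be tailored to the sorted means, $\epsilon$, $\delta$ and the budget. Some restriction on $\delta$ is needed: if $m=1$ and $g=n-1$, a blind guess fails with probability only $1/n$.

**Corollary 1.** *Under the assumptions of Theorem 2, let $T^\star$ be the least budget with which some algorithm has error at most $\delta$ on every ordering of the instance. The sample complexity of AT-HAR is at most $CC'\ell^5\,T^\star$.*

We do not claim that the exponent 5 is optimal. The loss cannot be removed entirely, since adaptation already costs a factor of order $\ln n$ for $m=1$ and $\epsilon=0$ (Carpentier & Locatelli, 2016).

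## 3. Toy MAB Instances

The comparisons here are analytic. We have not optimized constants or run experiments.

**Linear.** Jun & Nowak (2016) use $\mu_i=0.9(n-i)/(n-1)$. Suppose $b:=g-m\ge m$, so that $b\asymp\epsilon n$. For each $j$ choose $k=m+\lfloor b/2\rfloor$. Then $d\ge b/2$, and for $i>g$ we have $N\le2(i-m)$ and $\mu_k-\mu_i\ge0.45(i-m)/n$. Therefore
$$\Psi=O(mL/\epsilon^2),\qquad\text{while}\qquad H\ge H_2\ge b/\epsilon^2=\Omega(n/\epsilon).$$
For fixed $m$, $\epsilon$ and $\delta$, the guarantee drops from order $n\ln n$ for AT-LUCB to $O(\ln^3n)$.

**Three levels.** Let $m-x_0$ arms have mean $3/4$, let $d_0\ge2x_0$ arms have mean $1/2+\Delta$, and let the rest have mean $1/2$. Assume $1\le x_0\le m$ and $\epsilon<\Delta\le1/8$. Choosing $k=g$ when $x\le2x_0$, and $k=m-x_0$ otherwise, gives
$$\Psi=O\Big(\frac1{\Delta^2}\Big(x_0L+\frac{n-m+x_0}{d_0}(x_0+L)\Big)+nL\Big).$$
Taking $j=m-x_0+1$ shows that the first term is also a lower bound on the order of $\Psi$. At scale $\Delta^{-2}$, the cost thus depends on the number $x_0$ of difficult slots rather than on $m$. The maximum over $j$ captures this effect, which has no counterpart for $m=1$.

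## 4. Proof of Theorem 1

Fix an epoch. In Lemmas 1–4 we condition on its pilots, so the schedule is deterministic. It satisfies $v_s\ge B/s$ and $v_{s/2}\ge\sqrt2\,v_s$.

An *inversion* at stage $s$ is a pair $(a,b)$ of active arms with $\mu_a>\mu_b$ in which $b$ outranks $a$. Both arms are necessarily real. Its *strength* is $v_s(\mu_a-\mu_b)^2$. A family of inversions is *disjoint* if no arm is used twice within one stage.

**Lemma 1 (Few strong inversions).** *With probability at least $1-\delta/2$, every disjoint family of inversions, with strengths $Q_1,Q_2,\dots$, satisfies*
$$\sum_i(Q_i/4-\ell)_+\le L.\tag{3}$$
*In that case no inversion has strength above $8L$, and for $Q'\ge8\ell$ a disjoint family has at most $8L/Q'$ members of strength at least $Q'$.*

*Proof.* Draw the samples of every real arm for every stage in advance. Let $Z_{a,s}:=\sqrt{u_s}\,|\widehat\mu_{a,s}-\mu_a|$, with $Z_{a,s}:=0$ if $u_s=0$. These are at most $n^2$ independent variables. Hoeffding's inequality gives $\mathbb P(Z_{a,s}^2>y)\le2e^{-2y}$, and hence $\mathbb E\exp((Z_{a,s}^2-\ell)_+)\le1+1/(2n^2)$. By Markov's inequality, $\sum_{a,s}(Z_{a,s}^2-\ell)_+\le L$ except with probability $e^{1/2-L}\le\delta/2$.

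An inversion contributes to (3) only if $v_s\ge1$, in which case $u_s\ge v_s$. One of its arms then has $Z^2\ge Q_i/4$. This proves (3). The consequences follow from $\ell\le L$ and $Q'/4-\ell\ge Q'/8$. □

The next lemma requires no lower bound on the sample sizes. For $1\le j\le k\le i\le n$, call an unrejected arm of $[j..i]$ *white* if it is accepted or has index at most $k$. Call it *black* otherwise.

**Lemma 2 (No worse than subsampling).** *With probability at least $1-\delta/4$, the following holds for all $j\le k\le i$, after every stage. Let $d=k-j+1$ and $N=i-j+1$. If $w$ arms of $[j..i]$ are unrejected and $wd/N\ge40L$, then at least $wd/(2N)$ of them are white.*

*Proof.* Fix $j,k,i,w$ with $wd/N\ge40L$. Within each stage, reveal the rejected arms and their scores one at a time from the bottom, and then perform the acceptances.

The score of a real arm $a$ has density $f_a(y)=\mathbb P(\mathrm{Bin}(u_s,\mu_a)=\lfloor y\rfloor)$. For $\mu_a\ge\mu_b$ and $y\le y'$, we have $f_a(y)f_b(y')\le f_a(y')f_b(y)$. Swapping two scores therefore shows that, given the past, each active arm of $[j..k]$ is at most as likely to be rejected next as each black arm. So if $w'$ arms of $[j..i]$ are unrejected and $W$ of them are white, a rejection in $[j..i]$ removes a white arm with conditional probability at most $W/w'$. Acceptances never decrease $W$.

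Let $F(w',W)$ be the probability that a uniform $w$-subset of $w'$ balls, $W$ of them white, has fewer than $wd/(2N)$ white balls. This function is nonincreasing in $W$, and for $w'>w$,
$$F(w',W)=\tfrac W{w'}F(w'-1,W-1)+\big(1-\tfrac W{w'}\big)F(w'-1,W).$$
Thus $F$, evaluated along the process and stopped when $w'=w$, is a supermartingale. The white count cannot decrease while $w'=w$, so the failure probability is at most $F(N,d)$.

The Chernoff bound holds for sampling without replacement (Hoeffding, 1963), giving $F(N,d)\le e^{-wd/(8N)}\le e^{-5L}$. A union bound gives $n^4e^{-5L}\le\delta/4$. □

**Lemma 3.** *If $B\ge2^{20}\ell\,\Psi$, then no bad arm is accepted on the events of Lemmas 1 and 2.*

*Proof.* Put $Q:=2^{12}\ell$. For $a\in[1..g]$, define
$$y_a:=\mu_a-\mu_{g+1},\qquad q_a:=B\min_{g<i\le n}\frac{(\mu_a-\mu_i)^2}{i-m}.$$
Both are nonincreasing in $a$. Call stage $s$ *fine for $a$* if $By_a^2\ge Qs$. Let $z_s$ be the $h_s$-th lowest mean among the active arms at stage $s$.

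Suppose a bad arm is first accepted at stage $s_0$, and let $j_0:=m-\lfloor s_0/2\rfloor$. At least $s_0-m$ of the $+\infty$ dummies are active at that stage. They would fill all $h_{s_0}$ acceptances if $j_0\le0$, so $j_0\ge1$.

Let $j$ be the smallest index in $[1..j_0]$ with $q_j<2Q$, or $j_0$ if there is none. Let $k$ attain the minimum in (1) for this $j$, and define $x$ and $d$ as there. Then $x>s_0/2$, and the hypothesis gives
$$By_k^2\ge2^{20}\ell xL,\qquad q_k\ge2^{20}\ell(x+L)/d.\tag{4}$$

It suffices to prove:

$(\ast)$ At stage $s_0$, at least $h_{s_0}$ active arms have mean at least $\mu_{g+1}+y_k/4$.

Indeed, the accepted bad arm would outrank one of these arms. That would be an inversion of strength at least $By_k^2/(16s_0)>8L$, contradicting Lemma 1.

**Step 1: if $z_s\ge\mu_a-y_a/2$ for some $a\in[1..k]$ and some stage $s\ge s_0$ that is fine for $a$, then $(\ast)$ holds.**

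We bound the drift of a quantile, in the spirit of Median Elimination (Even-Dar et al., 2002). Consider a stage $s'\ge2$ with $\zeta:=z_{s'}-z_{s'/2}>0$. At least $h_{s'/2}$ arms of mean at most $z_{s'/2}$ survive it. Fewer than $h_{s'}$ active arms have mean below $z_{s'}$, so at least $h_{s'/2}$ of the arms rejected at this stage have mean at least $z_{s'}$.

Pairing these two groups gives at least $s'/4$ disjoint inversions of strength at least $B\zeta^2/s'$. In particular, $\zeta$ is finite. If $L_{s'}$ is their contribution to (3), then $\zeta^2\le(4s'\ell+16L_{s'})/B$. Since $\sum_{s'}L_{s'}\le L$, summing and applying Cauchy–Schwarz gives
$$z_s-z_{s_0}\le7\sqrt{s\ell/B}+4\sqrt{RL/B}\le y_a/4.$$
The last inequality uses fineness, (4) and $R\le3\ell$. Hence $z_{s_0}\ge\mu_{g+1}+y_k/4$, which implies $(\ast)$.

We may now assume that
$$z_s<\mu_a-y_a/2\quad\text{whenever $a\in[1..k]$ and $s\ge s_0$ is fine for $a$.}\tag{5}$$

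**Step 2: if $a\in[1..k]$ and $q_a\ge2Q$, then at most $64L/q_a$ arms of $[1..a]$ are rejected before stage $s_0$.**

Suppose $z_s<\mu_a$ and stage $s$ rejects $r$ arms of $[1..a]$. At least $r$ of the $h_s$ active arms with the lowest means then escape rejection. Consequently,
$$\text{stage $s$ has $r$ disjoint inversions of strength at least }B(\mu_a-z_s)^2/s.\tag{6}$$

Take $s>s_0$ and put $i:=m+r_s$.

- If $i>g$, the $S-s$ arms accepted so far all have index below $i$. There are $S+\lfloor s/2\rfloor$ such indices, so at least $h_s$ active arms have index at least $i$. Thus $z_s\le\mu_i$ and $B(\mu_a-z_s)^2/s\ge q_a/2$.
- If $i\le g$, then $By_a^2\ge q_a(g+1-m)\ge q_as/2\ge Qs$. The stage is fine for $a$, and (5) gives $z_s<\mu_a$ and $B(\mu_a-z_s)^2/s\ge q_a/8$.

The claim follows from (6) and Lemma 1 with $Q'=q_a/8$.

**Step 3: count the survivors.**

Let $M$ count the real arms that, at the start of stage $s_0$, are either accepted or active with index at most $k$. Including dummies, the number of active arms with index at most $k$ is
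$$M+(S-m)-(S-s_0)=M-m+s_0.$$
Therefore $M\ge j_0$ implies $(\ast)$.

*Case (a): $q_k\ge2Q$.* Then $q_j\ge2Q$, so $j=j_0$. By Step 2 and (4), at most $64L/q_k<d$ arms of $[1..k]$ have been rejected. Hence $M\ge k-(d-1)=j_0$.

*Case (b): $q_k<2Q$.* Put $\rho:=q_k/(2Q)<1$. By (4), $\rho d\ge128(x+L)$. By the choice of $j$ and Step 2, at most $L$ arms of $[1..j-1]$ are rejected before stage $s_0$.

Let $W$ count the arms of index at least $j$ that are either accepted or active with index at most $k$. It starts at $d$ and decreases only when an arm of $[j..k]$ is rejected.

Consider a stage $s>s_0$ that is not fine for $k$. Since $q_k(g+1-m)\le By_k^2<Qs$,
$$s>2\rho(g+1-m)\ge2\rho(d-x)\ge256L.\tag{7}$$
Let $i:=\min\{n+1,\ m+\lceil s/(2\rho)\rceil\}$, which exceeds $g$. Call the stage *crowded* if fewer than $s/4$ arms of index at least $i$ are unrejected after it.

After a crowded stage, $S+s/2$ arms are unrejected, and at most $S-x$ of them have index below $j$. So $w\ge x+s/4$ arms of $[j..i-1]$ are unrejected. This interval has $N\le x+s/(2\rho)$ arms. It follows that $wd/N\ge\rho d/2\ge64(x+L)$, and Lemma 2 gives $W\ge32(x+L)$ after the stage.

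Now consider any other stage $s>s_0$, and suppose it rejects $r\ge1$ arms of $[1..k]$.

- If it is fine for $k$, then (5) and (6) give $r$ disjoint inversions of strength at least $Q/4$.
- Otherwise, at least $s/4$ arms of index at least $i$ are unrejected after it. They were active in this stage, because no bad arm has been accepted. This gives $\min\{r,\lceil s/4\rceil\}$ disjoint inversions, forces $i\le n$, and makes each strength at least $q_k(i-m)/s\ge Q$. By Lemma 1 and (7), the minimum equals $r$.

By Lemma 1, these stages together reject at most $32L/Q\le L$ arms of $[1..k]$. Count from the last crowded stage before $s_0$, or from the beginning if there is none. At the start of stage $s_0$ we obtain
$$W\ge\min\{d,\,32(x+L)\}-L\ge x+L.$$
Thus $M\ge(j-1-L)+(x+L)=m\ge j_0$. □

The other two terms of (2) come from the next two lemmas.

**Lemma 4.** *If $v_s\ge512L/\gamma_{(r_s)}^2$ for every $s$, then no bad arm is accepted on the event of Lemma 1.*

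*Proof.* The means in an inversion at stage $s$ differ by at most $\xi_s:=\sqrt{8L/v_s}\le\gamma_{(r_s)}/8$.

We first show that, as long as $\Delta_{(r_s)}>\epsilon/2$, only indices at most $m$ are accepted and only indices above $m$ are rejected. Inductively, $s$ arms of each kind are active. At least $h_s$ of them have index at most $m-\lfloor s/2\rfloor$, and each of these is a dummy or has gap at least $\Delta_{(r_s)}>\xi_s$. No arm of index above $m$ can outrank any of them, so none is accepted. The argument for rejections is symmetric.

If no stage has $\Delta_{(r_s)}\le\epsilon/2$, we are done. Otherwise let $s_1$ be the first such stage. Since $v_{s/2}\ge\sqrt2v_s$, we have $\sum_{s\le s_1}\xi_s\le7\xi_{s_1}\le\epsilon$.

Let $\nu_s$ be the $s$-th highest active mean at stage $s$, so that $\nu_{s_1}\ge\mu_m$. Each of the $s$ highest-scoring arms has mean at least $\nu_s-\xi_s$, because if its mean is below $\nu_s$, it outranks an arm of mean at least $\nu_s$. These $s$ arms consist of the newly accepted arms and $\lfloor s/2\rfloor$ arms that stay active. Hence $\nu_{s/2}\ge\nu_s-\xi_s$ for $s\ge2$, and every accepted arm has mean at least $\mu_m-\epsilon$. □

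Since $g<n$, we have $\epsilon<1$. Thus $\gamma_a\le1$ and $H\ge n$.

**Lemma 5.** *Let $\lambda\ge\max\{512L,\ln(2T)\}$ and $196\lambda H\le T'\le T$. With probability at least $1-\delta/4$, Pilot$(\lambda,T')$ pulls each arm $a$ at least $\lambda/\gamma_a^2$ times.*

*Proof.* The pilot forms at most $T$ estimates. Except with probability $2Te^{-2\lambda}\le\delta/4$, each is within $\xi:=\sqrt{\lambda/v}$ of its mean, where $v$ is its sample size. Assume this event.

We claim that $|\widehat\theta-\mu_m|\le\xi$ in each round. We also claim that an arm retired in that round has $|\mu_a-\mu_m|>2\xi$, with its estimate on the same side of $\mu_m$ as its mean. Suppose both claims hold for earlier rounds. Then the estimates of arms $a\le m$ are at least $\mu_m-\xi$, and those of arms $a\ge m$ are at most $\mu_m+\xi$. This gives the first claim, and the retirement rule gives the second. In particular, every retired arm has at least $\lambda/\gamma_a^2$ pulls.

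An arm that stays live after a round with $\xi>\gamma_{(1)}$ satisfies $\gamma_a\le|\mu_a-\mu_m|+\gamma_{(1)}\le7\xi$. Its total pulls through the next round are then fewer than $4v\le196\lambda/\gamma_a^2$. An arm retired in the first round has one pull. The budget therefore cannot stop the pilot before it completes a round with $\xi\le\gamma_{(1)}$. That round gives every live arm at least $\lambda/\gamma_a^2$ pulls. □

**Completing the proof.** The pilots of an epoch use at most $2T$ pulls. Grouping the sorted counts dyadically gives $\sum_ss\,\omega_{(r_s)}\le4\sum_r\omega_{(r)}\le8T$. Hence
$$\sum_ssv_s\le RB+3.5\sum_ss\,\omega_{(r_s)}\le29T.$$
The epoch needs at most $2T+4\cdot29T\le120T$ pulls, as the algorithm requires. At any time $t\ge120$, the last completed epoch has $T\ge t/480$. We take $C$ large and consider each term of (2).

- If $t\ge C\Psi\ell^2$, then $B\ge2^{20}\ell\Psi$ and Lemma 3 applies.
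- If $t\ge CH_2L\ell$, then $B\ge1024LH_2$. So $v_s\ge B/(2r_s)\ge512L/\gamma_{(r_s)}^2$ and Lemma 4 applies.
- For the third term, let $p\ge1$ be minimal with $\lambda:=2^p\ln(2T)\ge512L$. Since $T\ge H$ and $L\le2\ln(H/\delta)$, we have $p\le11\ln(e\kappa)$. If $p>1$, then $\lambda\le2048\ln(H/\delta)$. If $p=1$, then $\lambda=2\ln(2T)$, while $T\ge(C/480)H\ln H$. Either way, $T/p^2\ge196\lambda H$. On the event of Lemma 5, $v_s\ge\omega_{(r_s)}\ge512L/\gamma_{(r_s)}^2$ and Lemma 4 applies.

The total failure probability is at most $\delta/2+\delta/4+\delta/4$. □

## 5. Proof of Theorem 2

Lower bounds over permutations of a known instance go back to Audibert et al. (2010), for $m=1$ and $\epsilon=0$. Swapping two lightly sampled arms, as in Step 4 below, is an idea from Simchowitz et al. (2017). Here we must also hide many good arms and one bad arm simultaneously, without changing the multiset of means.

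We use the following game. A *pool* has $M$ decoy labels and at most $D$ hidden labels, at most $n$ in total. Label $l$ carries a number $\phi_l$, and position $a$ carries a number $X_a$. A bijection $\pi$ from positions to labels is drawn with probability proportional to $\exp(\sum_a\phi_{\pi(a)}X_a)$. A player who knows all these numbers opens positions adaptively and sees their labels. Suppose that
$$(\max\phi-\min\phi)(\max X-\min X)\le\beta.$$

**Lemma 6.** *For every strategy:*

*(i) With at most $M$ openings, no hidden label is found with probability at least $(ne^{2\beta})^{-D}$.*

*(ii) Each of the first $M/2$ openings finds a hidden label with conditional probability at most $2e^\beta D/M$.*

*Proof.* Exchanging two labels changes the weight of a bijection by a factor of at most $e^\beta$. Given any history, the probabilities that two unopened positions hold hidden labels are therefore within a factor $e^\beta$ of each other. These probabilities sum to at most $D$ over at least $M/2$ positions, which proves (ii).

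For (i), we may assume there are exactly $D$ hidden labels. Shift the numbers so that $\min\phi=\min X=0$, which leaves the law $\mathbb P$ unchanged. Let $\mathbb P'$ be the law obtained by setting $\phi_l=0$ for all hidden labels. Then $\mathbb P\ge e^{-D\beta}\mathbb P'$ pointwise.

Maintain a set $G$ of $D$ unopened positions with the largest values of $X$. Initially, $G$ is exactly the hidden set with $\mathbb P'$-probability at least $e^{-D\beta}n^{-D}$. This is because there are at most $n^D$ candidate sets, each within $D$ exchanges of $G$.

When the player is about to open some $a\in G$, replace $a$ in $G$ by the unopened $b\notin G$ with the largest $X_b$. Such a $b$ exists because fewer than $M$ positions have been opened, and $X_b\le X_a$. Among bijections consistent with the history, exchanging the labels at $a$ and $b$ maps those with hidden set $G$ one-to-one onto those with hidden set $G\setminus\{a\}\cup\{b\}$. It multiplies each $\mathbb P'$-weight by $e^{\phi_l(X_a-X_b)}\ge1$, where $l$ is the decoy being moved.

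So the $\mathbb P'$-probability that $G$ is the hidden set never decreases. At the end $G$ is unopened, which proves (i). □

Fix $c:=10^{-5}$ and $\eta:=\eta_0/\ell^2$, where $\eta_0\le c/100$ is a sufficiently small universal constant. Consider an algorithm making at most $T:=\eta\Psi/(16\ell)$ pulls, and suppose its error probability is at most $\delta$. The assumption on $\delta$ means that $L\ge9\ell$.

Let $j$ attain the maximum in (1). Write $x:=m-j+1$, $d_k:=k-j+1$ and $y_k:=\mu_k-\mu_{g+1}$. Let $k_0$ be the largest $k\in[j..g]$ with $Ty_k^2>cxL$, or $j-1$ if there is none.

**Step 1: construct disjoint pools.**

For $k\in[j..k_0]$, let $i_k$ be the largest maximizer of $(i-j+1)/(\mu_k-\mu_i)^2$ over $i\in[g+1..n]$. Put $N_k:=i_k-j+1$ and $\Gamma_k:=\mu_k-\mu_{i_k}$. For these $k$ we have $xL/y_k^2<T/c\le\Psi/2$, so (1) implies
$$cxL<T\Gamma_k^2\le\frac{\eta N_k(x+L)}{8\ell d_k}.\tag{8}$$
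Since $xL\ge(x+L)/2$, it follows that $N_k\ge400\ell d_k$. For $i<i'$, the ratio $(\mu_k-\mu_{i'})/(\mu_k-\mu_i)$ is nonincreasing in $\mu_k$. Hence $i_k\ge i_{k_0}$ and $N_k\ge400\ell d_{k_0}$.

If $g-k_0\ge x/2$, form a *special pool*. Its hidden label is the bad arm $g+1$, and its decoys are $\lceil x/2\rceil$ arms of $[k_0+1..g]$. Its means lie in an interval of length $\Gamma:=y_{k_0+1}$, and $T\Gamma^2\le cxL$.

Next, form an *ordinary pool* for each $D=2^r(\lfloor x/4\rfloor+1)\le d_{k_0}$, $r=0,1,\dots$. There are at most $2\ell$ of these. The hidden labels are the arms $a\in[j..k_0]$ with $D\le d_a<2D$. With $k:=j+D-1$, the decoys are $M:=\lfloor N_k/(4\ell)\rfloor$ arms of $[k_0+1..i_k]$.

All pools can be chosen disjoint. If an ordinary pool exists, then $x<4d_{k_0}$, so at least $N_k-d_{k_0}-2x\ge N_k/2$ candidate decoys lie outside the special pool. Serve the ordinary pools in increasing order of $N_k$. The total demand up to the current pool is then at most $N_k/2$.

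The means of an ordinary pool lie in an interval of length $\Gamma:=\Gamma_k$. Since $M\ge N_k/(8\ell)$, (8) gives
$$T\Gamma^2\le\frac{\eta M(x+L)}D,\qquad\frac DM\le\frac{\eta(x+L)}{cxL},\qquad M\ge4x.\tag{9}$$
Call an ordinary pool *large* if $D\ge4\ell\eta(x+L)$, and *small* otherwise.

**Step 2: turn the algorithm into a player.**

Assign each pool a sample size $\tau$ and a quota of openings.

| Pool | $\tau$ | Quota |
|---|---|---|
| large | $\lfloor1/(\ell\Gamma^2)\rfloor$ | $\ell T\Gamma^2+x\le M/2$ |
| small | $\lfloor2T/M\rfloor$ | $M/2+x\le M$ |
| special | $\lfloor2T/x\rfloor$ | $x/2$ |

Tell the player which positions belong to each pool, and the labels of all remaining positions. Also reveal the first $\tau$ rewards at every pool position $a$, and let $X_a$ be their sum. Given this information, the pools are independent and have the law of Lemma 6 with $\phi_l=\ln(\mu_l/(1-\mu_l))$.

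By Hoeffding's inequality, with probability at least $1/2$ the values $X_a$ in every pool have range at most $\tau\Gamma+2\sqrt{\tau\ell}$. Condition on initial information with this property. The logit is $6$-Lipschitz on $[1/4,3/4]$, so we may take
$$\beta=6\big(\tau\Gamma^2+2\sqrt{\tau\Gamma^2\ell}\big).\tag{10}$$

The player simulates the algorithm. When a $(\tau+1)$-th reward is requested from a pool position, the player opens it. Further rewards of any position with a known label are generated privately. At the end, the player designates $x$ output positions whose labels are at least $j$, and opens those that lie in ordinary pools. This is possible because the positions of $[1..j-1]$ are known. At most $T/(\tau+1)$ positions of a pool are pulled more than $\tau$ times, so the quotas are respected.

**Step 3: hide the labels in all pools at once.**

*Large pools.* Treat them together as one game, and let $Y$ count the hidden labels found in them. Here $\beta\le18$. By Lemma 6(ii) and (9), an opening succeeds with conditional probability at most $2e^{18}D/M\le1/2$. Summed over all permitted openings, these bounds total at most
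$$4e^{18}\ell\eta(\ell+1/c)(x+L)\le c(x+L)/4.$$
If $x\ge L$, Markov's inequality gives $\mathbb P(Y\le x/4)\ge1/2$. If $x<L$, the inequality $1-p\ge e^{-2p}$ for $p\le1/2$ gives $\mathbb P(Y=0)\ge e^{-cL}$. In both cases $\mathbb P(Y\le x/4)\ge e^{-cL}/2$.

*Small pools.* If one exists, then $x/4<D<4\ell\eta(x+L)$, which forces $x\le L$. By (9) and (10), $\beta\le12\tau\Gamma^2+6\ell\le48\eta L/D+6\ell$. By Lemma 6(i), no hidden label of this pool is found with probability at least $\exp(-96\eta L-13\ell D)$. The values $D$ of the small pools sum to at most $16\ell\eta L$, so the product of these bounds is at least $e^{-cL}$.

*Special pool.* Here $\tau\Gamma^2\le2cL$, so $\beta\le0.054L$. By Lemma 6(i), arm $g+1$ stays unopened with probability at least $e^{-0.108L}/n$.

These bounds multiply even though the games are interleaved. To see this, let $V$ be the least conditional probability of a game's stated event over all continuations within its quotas. An opening changes only the $V$ of its own game, and does not decrease it in conditional expectation. The product of the $V$'s is therefore a submartingale. Stopping is a permitted continuation, so the final product is at most the indicator that all the events hold.

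Removing the conditioning, the intersection $E$ of these events satisfies
$$\mathbb P(E)\ge e^{-L/9}/(4n).$$

**Step 4: exchange a recommended arm with the bad arm.**

On $E$, at most $x/4$ designated outputs are hidden labels of ordinary pools, and at most $x/4$ have $d_a\le x/4$. So at least $x/2$ output arms have index above $k_0$.

Since $\delta=e^{\ell-L}\le e^{-L/9}/(8n)$, with probability at least $e^{-L/9}/(8n)$ the event $E$ holds and the output is correct. In that case at least $x/2$ outputs lie in $[k_0+1..g]$, so the special pool exists. One of these outputs is pulled at most $\tau=\lfloor2T/x\rfloor$ times, and so is arm $g+1$. Hence, for some fixed $a\in[k_0+1..g]$, the event
$$E_a:=\{a\text{ is output, and each of }a\text{ and }g+1\text{ is pulled at most }\tau\text{ times}\}$$
has probability at least $e^{-L/9}/(8n^2)$.

Fix an ordering and exchange arms $a$ and $g+1$. Every transcript in $E_a$ becomes an error, and such transcripts use only the first $\tau$ rewards at the two positions. The $\chi^2$-divergence between the two reward laws is at most $16\Gamma^2/3$ in either direction. So the likelihood ratio of these $2\tau$ rewards has second moment at most $\exp(32\tau\Gamma^2/3)\le e^{22cL}$.

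Apply Cauchy–Schwarz for each ordering, and then Jensen's inequality over the orderings. This gives
$$\mathbb P(\text{error})\ge\mathbb P(E_a)^2e^{-22cL}\ge\frac{e^{-L/4}}{64n^4}\ge e^{-L/4-5\ell}>e^{\ell-L}=\delta,$$
where the strict inequality uses $L\ge9\ell$. This contradiction proves the theorem with $C'=16/\eta_0$. □
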